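\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\mFDR}{\operatorname{mFDR}}

\title{\bf Online FDR Control with Feedback:\\ A Proof by Averaging Out the Last Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a simpler proof of the main theorem of Lu, Huo, Ren, Wang and Zou (2025). That theorem states that generalized alpha-investing with feedback (GAIF) controls the marginal false discovery rate under conditional super-uniformity, and the false discovery rate (FDR) under independence and monotonicity. Earlier proofs of FDR control follow the effect of one null $p$-value through all later tests, and then decouple it from the final number of rejections. We replace the reciprocal of that number by an arbitrary non-increasing weight and induct on the number of tests. The inductive step examines only the last test, and uses neither a second run of the procedure nor a correlation inequality. The same induction covers Adaptive GAIF and a class of dependent $p$-values.
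\end{abstract}

\section{Introduction}

When candidates are screened or alarms are raised in real time, each case must be settled before the next one arrives. Online multiple testing \citep{FS08} models this by a stream of $p$-values $p_1,p_2,\dots$. The $t$-th hypothesis has state $\theta_t=0$ if it is null and $\theta_t=1$ if it is not. The analyst picks a level $\alpha_t\ge0$ from past information and makes the decision $\delta_t=\I\{p_t\le\alpha_t\}$. Write
\[
V(t)=\sum_{j\le t}(1-\theta_j)\delta_j,\qquad R(t)=\sum_{j\le t}\delta_j .
\]
The FDR \citep{BH95} and the marginal FDR are
\[
\FDR(t)=\E\left[\frac{V(t)}{1\vee R(t)}\right],\qquad
\mFDR(t)=\frac{\E[V(t)]}{\E[1\vee R(t)]},
\]
and one wants them to be at most a target $\alpha\in(0,1)$ for every $t$.

\citet{Lu25} let the analyst learn some past states, and show that the level spent on a confirmed non-null can be spent again. Their mFDR bound takes one expectation. Their FDR bound is harder, because a false rejection changes later levels, hence later decisions, hence the denominator. This leads to our question: \emph{can FDR control be proved without following a rejection through the rest of the stream?}

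\subsection{Our contributions}

\begin{itemize}
\item \textbf{A proof by one induction.} We prove Theorem~1 of \citet{Lu25} for full or bandit feedback, instant or delayed. The inductive step consists of one sign check and one average.
\item \textbf{Two extensions by the same step.} We obtain their Theorem~2, on Adaptive GAIF, without a reverse super-uniformity lemma. We also replace independence by the condition that past rejections do not make the next one less likely.
\end{itemize}

The first two theorems are known, and our contribution to them is the proof of FDR control. No cited result is used in any proof. We do not revisit the local-dependence or conformal results of \citet{Lu25}.

\subsection{Related works}

\paragraph{Leave-one-out proofs.}
\citet{JM18} proved FDR control for monotone generalized alpha-investing rules. \citet[Lemma~1]{RYWJ17} generalized their key step to a super-uniformity lemma, and \citet{RZWJ18} added a reverse lemma for the adaptive rule SAFFRON. Lemmas~1 and~2 of \citet{Lu25} adapt these to feedback. They rerun the procedure with one null $p$-value set to $0$ and to $1$, respectively. Once the states are fixed, the GAIF theorem is also a case of the oracle bound of \citet[Proposition~1]{RZWJ18}, which rests on the same technique. We take from these papers the reduction to the levels spent on nulls and the argument for the mFDR.

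\paragraph{Proofs through positive dependence.}
In offline testing, \citet{BR08} separate FDR control into a property of the algorithm and an inequality linking one $p$-value to the rejection count. Online, \citet{F21} assumes that the count is monotone in the $p$-values, together with conditional positive regression dependence. He then applies one correlation inequality for the rule LORD++ and a second for SAFFRON. \citet{KGX26} take a related route for $e$-values, through conditional positive quadrant dependence.

\paragraph{Induction over monotone functions.}
Integrating out one coordinate while preserving monotonicity is an old device. It underlies the usual proof of the inequality of \citet{H60} and the theory of associated variables \citep{EPW67,BP75}. We borrow the device, but need none of the resulting inequalities. We know of no earlier proof of online FDR control that proceeds this way.

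\subsection{Organization of the paper}

Section~\ref{sec:gaif} states the main theorem and compares our proof with earlier ones. Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:end} concludes. All proofs are in Appendix~\ref{app}.

\section{Generalized Alpha-Investing with Feedback}\label{sec:gaif}

We first recall the procedure and then state its guarantee. Throughout, $\delta_{1:t}=(\delta_1,\dots,\delta_t)$, and monotonicity is coordinate-wise.

\subsection{Recap: GAIF}

Let $\mathcal I_t\subseteq\{1,\dots,t-1\}$ index the states known before test $t$. With delay $d\ge0$, full feedback means $\mathcal I_t=\{j:j<t-d\}$, and bandit feedback means $\mathcal I_t=\{j:j<t-d,\ \delta_j=1\}$. The level $\alpha_t$ is determined by the past decisions and the known states, which generate a $\sigma$-field $\mathcal F_{t-1}$.

\begin{definition}[GAIF; \citealp{Lu25}]
A GAIF procedure is one whose levels obey, for all $t$,
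\begin{equation}\label{eq:budget}
\sum_{j\in\mathcal I_t}(1-\theta_j)\alpha_j+\sum_{j\le t,\ j\notin\mathcal I_t}\alpha_j\le\alpha\,(1\vee R(t)).
\end{equation}
\end{definition}

We treat the states as fixed; if they are random, condition on them. In each regime the feedback is then a function of the past decisions, so
\[
\alpha_t=f_t(\delta_{1:t-1})
\]
for some $f_t:\{0,1\}^{t-1}\to[0,\infty)$, which may depend on the states. The levels are \emph{monotone} if every $f_t$ is non-decreasing.

\begin{remark}
\citet{Lu25} ask that $\alpha_t$ be non-decreasing in the decisions and in the revealed states. We need only the first requirement. Under bandit feedback an added rejection also reveals a state, and the requirement refers to the whole change, as the comparison of two runs in their Lemma~1 demands. Their explicit rule, with $0\le s_0\le\alpha$ and $\gamma_j\ge0$, can be written as
\[
\alpha_t=s_0\gamma_t+\sum_{j<t}\gamma_{t-j}\delta_j\bigl(\alpha-s_0+s_0\I\{R(j-1)\ge1\}\bigr)
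+\sum_{j<t}\gamma_{t-j}\theta_j\I\{j\in\mathcal I_t\}\alpha_j .
\]
It is built from sums and products of non-negative, non-decreasing functions of the decisions, so it is monotone in every regime.
\end{remark}

\subsection{Theoretical guarantee under independence}

As usual, a null $p$-value is super-uniform: $\Pr(p_t\le x)\le x$ for $x\ge0$. The conditional form of this property is
\begin{equation}\label{eq:cs}
\Pr(p_t\le\alpha_t\mid\mathcal F_{t-1})\le\alpha_t\qquad\text{whenever }\theta_t=0 .
\end{equation}

\begin{theorem}[Error control for GAIF; \citealp{Lu25}, Theorem~1]\label{thm:main}
Every GAIF procedure has the following properties.
\begin{itemize}
\item[(a)] Under \eqref{eq:cs}, $\mFDR(t)\le\alpha$ for all $t$.
\item[(b)] Suppose that the levels are monotone, and that the null $p$-values form an independent family which is independent of the non-null $p$-values. Then $\FDR(t)\le\alpha$ for all $t$.
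\end{itemize}
\end{theorem}

The non-null $p$-values may depend on one another in any way. The proof, in Appendices~\ref{app:lemma} and~\ref{app:main}, studies the excess of false rejections over the levels spent on nulls:
\begin{equation}\label{eq:M}
M_t=\sum_{j\le t}X_j,\qquad X_j=(1-\theta_j)(\delta_j-\alpha_j).
\end{equation}
Part~(a) follows from $\E[M_t]\le0$. Part~(b) follows from $\E[wM_t]\le0$ for the weight $w=1/(1\vee R(t))$. Averaging out the last test destroys the form of this weight, but leaves it non-negative and non-increasing in the decisions. We therefore prove the inequality for all such weights at once.

Both earlier routes have two stages. First, an induction compares the decisions made on two different streams of $p$-values. Second, a probabilistic argument separates each null $p_j$ from $R(t)$, either by exchanging $R(t)$ for a leave-one-out count and back, or by a correlation inequality. Our proof keeps an induction, but that induction yields the bound directly. We never show that $R(t)$ is monotone in the $p$-values, and we build no second stream. All that remains of the second stage is the observation that $X_t\le0$ when $\delta_t=0$.

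\section{Extensions}\label{sec:ext}

The induction tolerates a change in the cost of a test and a change in the law of the stream. We take these in turn.

\subsection{Adaptive GAIF}

Fix $\lambda\in[0,1)$, and put $C_j=\I\{p_j\le\lambda\}$ and $\kappa_j=(1-C_j)/(1-\lambda)$. The level $\alpha_t$ may now depend on $C_{1:t-1}$ as well. Monotone levels must also be non-decreasing in these indicators. Let $\mathcal J_{t-1}$ be generated by $\mathcal F_{t-1}$ and $C_{1:t-1}$.

\begin{definition}[Adaptive GAIF; \citealp{Lu25}]
An Adaptive GAIF procedure is one that obeys \eqref{eq:budget} with each $\alpha_j$ replaced by $\alpha_j\kappa_j$.
\end{definition}

\begin{theorem}[Error control for Adaptive GAIF; \citealp{Lu25}, Theorem~2]\label{thm:ada}
Every Adaptive GAIF procedure has the following properties.
\begin{itemize}
\item[(a)] Suppose that $\Pr(p_t\le x\mid\mathcal J_{t-1})\le x$ for $x\in\{\alpha_t,\lambda\}$ whenever $\theta_t=0$. Then $\mFDR(t)\le\alpha$ for all $t$.
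\item[(b)] With monotone levels and the independence assumption of Theorem~\ref{thm:main}(b), $\FDR(t)\le\alpha$ for all $t$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:ada}, does not require $\alpha_t\le\lambda$.

\begin{remark}
\citet{Lu25} display the hypothesis of (a) at $x=\alpha_t$, and their proof also uses it at $x=\lambda$. The latter cannot be dropped. Let all hypotheses be null, with $\alpha_t=\lambda/2>0$ and $p_t=\min(U_t,\lambda)$ for independent uniform $U_t$. Then the hypothesis holds at $\alpha_t$ and every $\kappa_t$ vanishes, but $\mFDR(t)\to1$.
\end{remark}

\subsection{GAIF under sequential dependence}

For GAIF, the assumptions of Theorem~\ref{thm:main}(b) can be replaced by conditions on the law of the decisions.

\begin{theorem}[FDR control without independence]\label{thm:dep}
Let a GAIF procedure satisfy \eqref{eq:cs}. Suppose that for each $t$ there is a non-decreasing $q_t:\{0,1\}^{t-1}\to[0,1]$ with
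\[
\Pr(\delta_t=1\mid\delta_{1:t-1})=q_t(\delta_{1:t-1})\quad\text{almost surely}.
\]
Then $\FDR(t)\le\alpha$ for all $t$.
\end{theorem}

In the language of \citet{BP75}, the decisions are conditionally increasing in sequence. The result is close in spirit to that of \citet{F21}, whose dependence condition concerns the $p$-values. It is proved in Appendix~\ref{app:dep}.

For an example, suppose that discoveries lead to larger samples in later experiments. Given $\delta_{1:t-1}=h$, let $p_t$ have a distribution function $G_t(x\mid h)$ that is non-decreasing in $h$, and at most $x$ for nulls. With monotone levels, the theorem applies with $q_t(h)=G_t(f_t(h)\mid h)$, although non-null $p$-values may now depend on earlier null ones.

\section{Concluding Remarks}\label{sec:end}

The mFDR and FDR guarantees of GAIF are the inequality $\E[wM_t]\le0$ for two choices of weight. The constant weight needs only conditional super-uniformity. The weight $1/(1\vee R(t))$ also needs averaging over the last test to preserve monotonicity, which is what independence and monotone levels provide. Other classes of weights preserved by this averaging might give FDR control under other forms of dependence.

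\appendix
\section{Technical Details}\label{app}

\subsection{An auxiliary lemma and its proof}\label{app:lemma}

\begin{lemma}\label{lem}
Let $p_1,p_2,\dots$ be independent, with super-uniform nulls, and let the levels be monotone. Define $M_t$ by \eqref{eq:M}. For every $t\ge0$ and every non-increasing $w:\{0,1\}^t\to[0,\infty)$,
\[
\E[w(\delta_{1:t})M_t]\le0 .
\]
\end{lemma}

\begin{proof}
We induct on $t$, starting from $M_0=0$. Let $t\ge1$ and $H=\delta_{1:t-1}$. We have $w(H,0)\ge w(H,1)$, and $X_t\le0$ when $\delta_t=0$. Hence
\begin{equation}\label{eq:step}
w(H,\delta_t)M_t\le w(H,\delta_t)M_{t-1}+w(H,1)X_t .
\end{equation}
Now condition on $H$. This fixes $M_{t-1}$ and $\alpha_t$ and leaves the law of $p_t$ unchanged, so $\E[X_t\mid H]\le0$. Therefore
\[
\E[w(\delta_{1:t})M_t]\le\E[\bar w(H)M_{t-1}],
\qquad\text{where}\quad
\bar w(h)=\E\bigl[w\bigl(h,\I\{p_t\le f_t(h)\}\bigr)\bigr].
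\]
Since $f_t$ is non-decreasing, the integrand defining $\bar w$ is non-increasing in $h$ for each value of $p_t$. Thus $\bar w$ is non-negative and non-increasing, and the induction hypothesis gives $\E[\bar w(H)M_{t-1}]\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The left side of \eqref{eq:budget} is at least $\sum_{j\le t}(1-\theta_j)\alpha_j$, so
\begin{equation}\label{eq:reduce}
V(t)-\alpha\,(1\vee R(t))\le M_t .
\end{equation}

(a) By \eqref{eq:cs}, $\E[X_j]\le0$ for each $j$. Take expectations in \eqref{eq:reduce}.

(b) Condition on the non-null $p$-values. They become constants, while the nulls keep their joint law. So Lemma~\ref{lem} applies with $w(\delta_{1:t})=1/(1\vee R(t))$. Dividing \eqref{eq:reduce} by $1\vee R(t)$ and averaging gives
\[
\FDR(t)-\alpha\le\E\left[\frac{M_t}{1\vee R(t)}\right]\le0. \qedhere
\]
\end{proof}

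\subsection{Proof of Theorem~\ref{thm:ada}}\label{app:ada}

\begin{proof}
Redefine $X_j=(1-\theta_j)(\delta_j-\alpha_j\kappa_j)$ and $M_t=\sum_{j\le t}X_j$. The adaptive constraint again gives \eqref{eq:reduce}.

(a) For a null $j$ we have $\E[\delta_j\mid\mathcal J_{j-1}]\le\alpha_j$ and $\E[\kappa_j\mid\mathcal J_{j-1}]\ge1$. Hence $\E[X_j]\le0$, and we take expectations in \eqref{eq:reduce}.

(b) Condition on the non-null $p$-values. Put $z_j=(\delta_j,C_j)$, so that $\alpha_t=f_t(z_{1:t-1})$ with $f_t$ non-decreasing. As before, it suffices to show by induction that $\E[w(z_{1:t})M_t]\le0$ for every non-negative, non-increasing $w$. The case $t=0$ is trivial. For $t\ge1$, let $H=z_{1:t-1}$ and
\[
u(h,x)=w\bigl(h,\I\{x\le f_t(h)\},\I\{x\le\lambda\}\bigr),\qquad x\ge0 .
\]
Then $w(z_{1:t})=u(H,p_t)$, and $u$ is non-increasing in $h$ and non-decreasing in $x$. The analogue of \eqref{eq:step} is
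\[
u(H,p_t)M_t\le u(H,p_t)M_{t-1}+u(H,\alpha_t)X_t .
\]
It holds in each of the three possible cases:
\begin{itemize}
\item if $p_t>\alpha_t$, then $X_t\le0$ and $u(H,p_t)\ge u(H,\alpha_t)$;
\item if $p_t\le\min(\alpha_t,\lambda)$, then $X_t\ge0$ and $u(H,p_t)\le u(H,\alpha_t)$;
\item if $\lambda<p_t\le\alpha_t$, then $u(H,p_t)=u(H,\alpha_t)$.
\end{itemize}
Conditioning on $H$ fixes $M_{t-1}$ and $\alpha_t$. Independence and super-uniformity give $\E[X_t\mid H]\le0$, as in (a). The weight $\bar w(h)=\E[u(h,p_t)]$ is non-negative and non-increasing, so the induction hypothesis yields
\[
\E[w(z_{1:t})M_t]\le\E[\bar w(H)M_{t-1}]\le0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dep}}\label{app:dep}

\begin{proof}
Take $X_t$ and $M_t$ from \eqref{eq:M}, and follow the induction of Lemma~\ref{lem} with $H=\delta_{1:t-1}$. Inequality \eqref{eq:step} holds on every sample path, and \eqref{eq:cs} gives $\E[X_t\mid H]\le0$. Moreover, $\E[w(H,\delta_t)\mid H]=\bar w(H)$ with
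\[
\bar w(h)=\int_0^1 w\bigl(h,\I\{x\le q_t(h)\}\bigr)\,dx .
\]
This weight is non-negative, and it is non-increasing because $q_t$ is non-decreasing. So the conclusion of the lemma holds. Take $w=1/(1\vee R(t))$ and apply \eqref{eq:reduce}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barlow and Proschan(1975)]{BP75}
R.~E. Barlow and F.~Proschan.
\emph{Statistical Theory of Reliability and Life Testing: Probability Models}.
Holt, Rinehart and Winston, 1975.

\bibitem[Benjamini and Hochberg(1995)]{BH95}
Y.~Benjamini and Y.~Hochberg.
Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\emph{Journal of the Royal Statistical Society, Series B}, 57:289--300, 1995.

\bibitem[Blanchard and Roquain(2008)]{BR08}
G.~Blanchard and E.~Roquain.
Two simple sufficient conditions for FDR control.
\emph{Electronic Journal of Statistics}, 2:963--992, 2008.

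\bibitem[Esary et~al.(1967)]{EPW67}
J.~D. Esary, F.~Proschan, and D.~W. Walkup.
Association of random variables, with applications.
\emph{Annals of Mathematical Statistics}, 38:1466--1474, 1967.

\bibitem[Fisher(2021)]{F21}
A.~Fisher.
Online false discovery rate control for LORD \& SAFFRON under positive, local dependence.
arXiv:2110.08161, 2021.

\bibitem[Foster and Stine(2008)]{FS08}
D.~P. Foster and R.~A. Stine.
$\alpha$-investing: a procedure for sequential control of expected false discoveries.
\emph{Journal of the Royal Statistical Society, Series B}, 70:429--444, 2008.

\bibitem[Harris(1960)]{H60}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem[Javanmard and Montanari(2018)]{JM18}
A.~Javanmard and A.~Montanari.
Online rules for control of false discovery rate and false discovery exceedance.
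\emph{Annals of Statistics}, 46:526--554, 2018.

\bibitem[Kuang et~al.(2026)]{KGX26}
Q.~Kuang, B.~Gang, and Y.~Xia.
SCORE: a unified framework for overshoot refund in online FDR control.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2601.20386.

\bibitem[Lu et~al.(2025)]{Lu25}
L.~Lu, Y.~Huo, H.~Ren, Z.~Wang, and C.~Zou.
Feedback-enhanced online multiple testing with applications to conformal selection.
arXiv:2509.03297, 2025. Numbering follows the revised version.

\bibitem[Ramdas et~al.(2017)]{RYWJ17}
A.~Ramdas, F.~Yang, M.~J. Wainwright, and M.~I. Jordan.
Online control of the false discovery rate with decaying memory.
In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1710.00499.

\bibitem[Ramdas et~al.(2018)]{RZWJ18}
A.~Ramdas, T.~Zrnic, M.~J. Wainwright, and M.~I. Jordan.
SAFFRON: an adaptive algorithm for online control of the false discovery rate.
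In \emph{International Conference on Machine Learning}, 2018. arXiv:1802.09098.

\end{thebibliography}
\end{document}
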